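# Exact repair at minimum bandwidth in the rack model: two racks versus three

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the rack model of Gastón, Pujol and Villanueva, a newcomer uses a fixed number of helper nodes from each rack, and downloads $\tau$ times more from a helper in its own rack than from any other. A rack may hold more nodes than take part in a repair. We ask whether the minimum bandwidth given by the mincut can then be reached with exact repair, when each node may store as much as it downloads.

For two racks, we show that it always can. For three or more racks, each with at least $k$ nodes and with $d_c\ge1$ helpers inside the rack, and for $\tau\ge2+4/d_c$, it can if and only if $k\le d_c+1+\tau d_c/2$. For three such racks and $\tau\ge3$, we determine the minimum bandwidth of exact repair, also when it exceeds the mincut value. The codes are linear over large fields, and the converse bounds hold for all codes.

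## I. Introduction

A regenerating code stores a file in $n$ nodes, so that any $k$ nodes recover it and a failed node can be rebuilt from $d$ helpers [1]. The mincut analysis of these codes assumes functional repair, in which the new content may differ from the lost one. In the basic model, exact repair has no extra cost at the Minimum Bandwidth Regenerating (MBR) point, for any $n,k,d$ [4].

Gastón, Pujol and Villanueva [2] placed the nodes in racks and allowed $d<n-1$. They observed that the minimum mincut may then involve nodes of a rack beyond the number used in a repair. Such a node receives nothing new from its own rack, but it still has a positive income from the others. We ask whether an exact-repair code can turn this income into new information. Constructions were left open in [2], and we know of no study of this question.

The closest work is that of Sohn et al., who found the capacity of equal racks with $d=n-1$ [5] and gave exact MBR codes for that case [6]. When $d=n-1$ there are no extra nodes, so the question does not arise. The rack-aware codes of [7], [8] treat traffic inside a rack as free, which is a different model. Gaps between exact and functional repair at minimum bandwidth are known under other repair rules: repair from one foreign cluster [9], dynamic helper selection [10], and multiple failures [11].

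The answer depends on the number of racks. We assume throughout that $k\le d$, that $\tau\ge1$ is rational, and that a node may store as much as it downloads.

- With two racks, exact repair attains the mincut for all rack sizes and helper numbers (Theorem 1).
- With $r\ge3$ racks of at least $k$ nodes, equal helper numbers $d_c\ge1$ and $\tau\ge2+4/d_c$, it does so exactly when $k\le d_c+1+\tau d_c/2$ (Theorem 3).
- With three such racks and $\tau\ge3$, the largest file size under exact repair has a closed form (Theorem 4).

Several tools are borrowed. The code inside each rack is the single-failure case of the bivariate polynomial code of Wang and Zhang [12]. Adding symbols of one code to those of another is the idea of piggybacking [13] and of cascade codes [14]. The converse uses symmetrization [16], and a quantitative form of the fact that an MBR node determines the messages it receives [15].

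Section II recalls the model and computes its mincut. Section III gives the basic code and settles two racks. Section IV treats any number of racks, and Section V treats three. Section VI compares the codes, and Section VII concludes.

## II. Previous models and codes

### A. Rack model

There are $r\ge2$ racks $V_1,\dots,V_r$, with $n_j=|V_j|$. A newcomer in $V_j$ has $d_c^j$ helpers in its own rack. Put $m_j=d_c^j+1\le n_j$. As in the income formulas of [2], the newcomer also has $m_i$ helpers in every other rack $V_i$, so $d+1=\sum_jm_j$.

A *repair group* is a set $Q$ whose part $Q_j=Q\cap V_j$ has $m_j$ nodes for every $j$. Every node of every repair group must be repairable from the other $d$ nodes of the group. A helper sends $\beta_c=\tau\beta_e$ data units inside its rack and $\beta_e$ across racks.

All amounts are measured in units of $\beta_e$. The repair bandwidth in $V_j$ is then $\gamma^j=\tau(m_j-1)+d+1-m_j$, and a node of $V_j$ may store $\gamma^j$. For equal $m_j$, this is the MBR condition $\alpha=\gamma$. For unequal $m_j$, it is the MBR condition of the non-homogeneous model of Pernas et al. [3].

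### B. Minimum mincut

The *profile* of a set $K$ of $k$ nodes is the vector $x$ with $x_j=|K\cap V_j|$. Define
$$y_j=(m_j-x_j)^+,\quad s_j=(x_j-m_j)^+,\quad Y=\sum_jy_j,\quad s=\sum_js_j,\quad D=d+1-k,$$
so that $Y=D+s$. Rack $j$ is *complete* if $y_j=0$. We designate $\min(x_j,m_j)$ nodes of $K\cap V_j$ as *base* nodes, and call the other $s_j$ *surplus* nodes. Put
$$w(y)=\tau\sum_j\binom{y_j}2+\sum_{i<j}y_iy_j,\qquad N=w(m),$$
$$\delta(x)=w(y)-sY=\binom D2-\binom{s+1}2+(\tau-1)\sum_j\binom{y_j}2. \tag{1}$$
A subset of a repair group has $s=0$, so $\max_x\delta(x)\ge0$.

**Proposition 1.** *The minimum mincut is $M_F=N-\max_x\delta(x)$.*

*Proof.* Order $k$ distinct nodes. A node of $V_i$ preceded by $p_j$ nodes of each $V_j$ has *income*
$$\tau(m_i-1-p_i)^++\sum_{j\ne i}(m_j-p_j)^+ .$$
The minimum mincut is the least sum of incomes, by the argument of [1]. In an arbitrary cut, apply that argument to the first occupant of each storage position whose outer vertex lies on the side of the data collector.

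Take as base nodes the earliest ones of each rack, and extend them to a repair group. Their incomes count once every pair of this group that contains a base node, so they add up to $N-w(y)$. Each surplus node has income at least $Y$, with equality if the surplus nodes come last. ∎

In [2], the surplus nodes of a rack are placed before the next rack. Placing them last lowers the value $45.4$ in the three-rack example of [2] to $42.8$. We therefore use Proposition 1 as the benchmark.

When all $m_j$ equal $\mu$, we write $\sigma=k-\mu$ and $\ell=\tau\binom\mu2$.

**Proposition 2.** *Let $m_j=\mu\ge2$ and $n_j\ge k>\mu$ for all $j$, and let $\tau\ge2$. Let $t$ be the least positive integer with $(k-t\mu)\mu\le\ell$. Then $t\le\lfloor k/\mu\rfloor\le r-1$. The maximum of $\delta$ is attained by the profiles with $t$ complete and $r-t$ empty racks, and it equals*
$$\delta_t=\binom{r-t}2\mu^2+(r-t)\bigl(\ell-(k-t\mu)\mu\bigr).$$

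*Proof.* We have $D\le Y\le(r-1)\mu$. For fixed $Y$, (1) is largest when all $y_j$ but at most one are $0$ or $\mu$. Such a profile exists because $n_j\ge k$.

Passing from $Y$ to $Y+1$ changes this largest value by $(\tau-1)(Y\bmod\mu)-(Y-D+1)$. These increments do not decrease between consecutive multiples of $\mu$. The first one is nonnegative if $\mu\nmid D$. So the maximum occurs at a multiple of $\mu$.

Finally, $\delta_{t+1}-\delta_t=(k-t\mu)\mu-\ell$ decreases with $t$, and the right side is nonpositive at $t=\lfloor k/\mu\rfloor$. ∎

### C. Exact repair

In an exact-repair code, node $v$ holds a fixed function $W_v$ of the file, and any $k$ nodes determine the file. The messages sent by the helpers are functions of their contents, and together they determine $W_v$. The messages may depend on the repair group. Let $M_E$ be the supremum of the file entropy $M$, in units of $\beta_e$, over all such codes.

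The entropy of a node given its predecessors is at most its income. We call the difference its *slack*. If the profile maximizes $\delta$ and the surplus nodes come last, the $k$ slacks add up to $M_F-M$. In particular, $M_E\le M_F$.

## III. Two-rack model

We describe the code for any $r$, since it is needed again later.

### A. Construction

Take integers $\beta_e$ and $\beta_c=\tau\beta_e=2b$. Give each node $u$ a distinct element $a_u$ of a large finite field $\mathbb F$. The data consist of the following $N\beta_e$ coefficients.

- For each $j$, a polynomial $L_j(z,z')$ with coefficients in $\mathbb F^b$, of degree less than $m_j$ in $z$ and less than $m_j-1$ in $z'$.
- For each pair $i\ne j$, a polynomial $F_{ij}(z,z')=F_{ji}(z',z)$ with coefficients in $\mathbb F^{\beta_e}$, of degree less than $m_i$ in $z$ and less than $m_j$ in $z'$.

Let $R_j$ be the space of polynomials in $z'$ of degree less than $m_j-1$ with coefficients in $\mathbb F^b$. We write $L_j(z)=L_j(z,\cdot)$, a polynomial in $z$ with coefficients in $R_j$. For every node $u\notin V_j$, choose a linear map $C_{u,j}:R_j\to\mathbb F^{\beta_e}$.

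A node $u\in V_i$ stores its *row* $L_i(a_u,\cdot)$, its *column* $L_i(\cdot,a_u)$, and the polynomials
$$X_{u,j}(z)=F_{ij}(a_u,z)+C_{u,j}L_j(z),\qquad j\ne i. \tag{2}$$
The row and column share the value $L_i(a_u,a_u)$, so $u$ stores $\gamma^i\beta_e$ symbols.

To repair $u$, each helper $v\in V_i$ sends $L_i(a_u,a_v)$ and $L_i(a_v,a_u)$. The first values give the row, and hence $L_i(a_u,a_u)$. This value and the second values give the column.

A helper $v\in V_j$, $j\ne i$, sends the left side of the identity
$$X_{v,i}(a_u)+C_{u,j}L_j(a_v)=X_{u,j}(a_v)+C_{v,i}L_i(a_u). \tag{3}$$
The newcomer already knows the last term. It thus obtains $m_j$ values of $X_{u,j}$, and interpolates. Repair is therefore exact for every choice of the maps $C_{u,j}$.

### B. Reconstruction

The *kernel* of a set $K$ is the space of data for which all nodes of $K$ store zero.

**Lemma 1.** *Suppose that a linear scheme on $N\beta_e$ data symbols has exact repair for all values of some free parameters, on which it depends polynomially. Suppose that each $k$-set has a kernel of dimension at most an integer $\Delta\beta_e$, for some parameter values depending on the set. Then a linear exact-repair code of size $N-\Delta$ exists over every sufficiently large field.*

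*Proof.* Map a file of $(N-\Delta)\beta_e$ symbols to the data by a matrix of indeterminates. For each $K$, some maximal minor of the map from the file to the contents of $K$ is a nonzero polynomial in all the indeterminates and parameters. Choose a point where the product of these minors does not vanish. ∎

**Proposition 3.** *There is a linear exact-repair code of size $N-\max_x\psi(x)$, where*
$$\psi(x)=\sum_{i<j}y_iy_j+\sum_j\Bigl(\tau\binom{y_j}2-sy_j\Bigr)^+ .$$

*Proof.* Fix $K$, and set $C_{u,j}=0$ for its base nodes. Let $P_j$ be the space of scalar polynomials of degree less than $m_j$ that vanish at the base nodes of $V_j$. Let $R_j^0$ be the subspace of $R_j$ that vanishes at the same points. Their dimensions are $y_j$ and $b(y_j-1)^+$. The base nodes store zero exactly when
$$L_j\in P_j\otimes R_j^0,\qquad F_{ij}\in P_i\otimes P_j\otimes\mathbb F^{\beta_e}\qquad\text{for all } i\ne j. \tag{4}$$

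A surplus node $u$ lies in a complete rack $V_i$, where $P_i=0$. Hence $F_{ij}=0$ and $X_{u,j}=C_{u,j}L_j(z)$. For each rack with $y_j\ge1$, the surplus nodes thus apply $s\beta_e$ linear functionals of our choice to $R_j^0$. If we choose them of maximal rank, $L_j$ is confined to a space of dimension $y_j(b(y_j-1)-s\beta_e)^+$. The kernel then has dimension at most $\psi(x)\beta_e$, and Lemma 1 applies. ∎

Call rack $j$ *saturated* if $\tau\binom{y_j}2<sy_j$. If no rack is saturated, then $\psi(x)=\delta(x)$.

**Theorem 1.** *For two racks, $M_E=M_F$ for all $n_1,n_2,d_c^1,d_c^2$, all $k\le d$ and all rational $\tau\ge1$. This size is attained by a linear code.*

*Proof.* If one rack is saturated, then $s\ge1$, so the other rack is complete and $\psi(x)=0$. Otherwise $\psi(x)=\delta(x)$. Hence $\max\psi\le\max\delta$. ∎

**Example 1.** Let $n_1=n_2=3$, $d_c^1=d_c^2=1$, $k=d=3$ and $\tau=2$, so that $M_F=8$. The data are two polynomials $L_1,L_2$ of degree at most one, and a polynomial $F$ of degree at most one in each variable.

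A node $u\in V_1$ stores $L_1$ and $F(a_u,z)+c_uL_2(z)$. A node $v\in V_2$ stores $L_2$ and $F(z,a_v)+c_vL_1(z)$. In each rack, the constants $c$ are $0,0,1$. Any three nodes recover all eight symbols. In particular, the third node of $V_1$ reveals $L_2$ once the first two have revealed $F$.

## IV. General rack model

### A. When the mincut is attained

**Theorem 2.** *For any $r$, we have $M_E=M_F$ in each of the following cases.*

*(a) $n_j\ge k$ for all $j$, and $k-m_i\le\tau(m_j-1)/2$ for all $i\ne j$.*

*(b) $m_j\ge2$ for all $j$, and $\tau\ge2(n-d)-1$.*

*Proof.* It suffices to find a maximizer of $\psi$ with no saturated rack.

(a) Take a maximizer with the fewest nonempty racks, and suppose that rack $j$ is saturated. Some other rack $i$ is complete, so $s\le k-m_i\le\tau(m_j-1)/2$. Saturation then gives $y_j<m_j$, that is, $x_j\ge1$.

Move these $x_j$ nodes to rack $i$. The first sum in $\psi$ grows by $x_j(Y-y_j)$, and the second falls by at most the same amount. This contradicts the choice of the maximizer.

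(b) Every profile has $s\le n-d-1$, so $\tau\ge2s+1$. A rack is therefore saturated only if $y_j=1$ and $s\ge1$. Take a maximizer with the fewest racks having $y_j=1$.

If there are two such racks, moving a node from one to the other changes $\psi$ by $\tau-2s-1\ge0$. If there is exactly one and $s\ge1$, move a surplus node into it. The first sum falls by $Y-1$ and the second grows by $Y-1$. Both cases contradict the choice of the maximizer. ∎

### B. An outer bound

From now on, let $r\ge3$, $m_j=\mu\ge2$ and $n_j\ge k$ for all $j$. We write $\gamma$ for the common value of $\gamma^j$. In the outer bounds we also have $k>\mu$.

Given any code, keep only $k$ nodes in each rack. Then use one independent copy of the code for every permutation of the nodes that maps racks to racks. This preserves $M$ in units of $\beta_e$, and it makes the entropies of sets of nodes invariant under these permutations.

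Fix a repair group $Q$, and let $U=V_1\setminus Q_1$, so that $|U|=\sigma$. Let $\eta$ be the least slack among the first $\mu$ nodes of an ordering that starts with $\mu$ nodes of one rack. For $j\ne1$, $v\in Q_j$ and $B\subseteq U$ with $|B|=a$, define
$$O_v=(W_{Q_1},W_{Q_j\setminus\{v\}}),\qquad \lambda_a=(r-2)\mu-H(W_v\mid O_v,W_B).$$
By symmetry, $\lambda_a$ depends only on $a$. Repairing $v$ within $Q$ shows that $\lambda_0\ge0$. Put
$$M_0=r\ell+(r-1)\mu^2=N-\binom{r-1}2\mu^2 .$$

**Lemma 2.** *For $1\le a\le\sigma$,*
$$M\le M_0+(r-1)\,\sigma\Bigl(\eta+\frac{\mu\lambda_a}{a}\Bigr).$$

*Proof.* Fix $q\in Q_1$, and repair every $u\in U$ from $Q\setminus\{q\}$. Let $S_{v,u}$ be the message from $v$ to $u$. Sets in the subscripts denote collections of messages.

For $T\subseteq Q_1\setminus\{q\}$, the messages to $u$ have entropy at most $\gamma-|T|\tau$ given $W_T$, and they determine $W_u$. Their entropy given $W_T$ and $W_u$ is thus at most the slack of $u$ placed after $T$. Taking the best size of $T$ gives
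$$H(S_{Q_j,u}\mid W_u,W_{Q_1})\le\eta. \tag{5}$$

The $k$ nodes of $V_1$ determine the file, and $H(W_{Q_1})\le\ell+(r-1)\mu^2$. Hence
$$M\le\ell+(r-1)\mu^2+\sum_{j\ge2}H(S_{Q_j,U}\mid W_{Q_1}). \tag{6}$$

Fix $j\ge2$. The variable $O_v$ determines the messages of the other nodes of $Q_j$. The chain rule therefore gives
$$H(W_{Q_j}\mid W_{Q_1},S_{Q_j,U})\ge\sum_{v\in Q_j}H(W_v\mid O_v,S_{v,U})=\sum_{v\in Q_j}\bigl[(r-2)\mu-\lambda_0-H(S_{v,U}\mid O_v)\bigr].$$
Summing incomes gives $H(W_{Q_j}\mid W_{Q_1})\le\ell+(r-2)\mu^2$. Subtracting, we obtain
$$H(S_{Q_j,U}\mid W_{Q_1})\le\ell+\mu\lambda_0+\sum_{v\in Q_j}H(S_{v,U}\mid O_v). \tag{7}$$

For $B\subseteq U$ with $|B|=a$,
$$H(S_{v,B}\mid O_v)\le H(S_{v,B}\mid O_v,W_B)+I(W_v;W_B\mid O_v),$$
and the last term equals $\lambda_a-\lambda_0$. By the chain rule and (5),
$$\sum_{v\in Q_j}H(S_{v,B}\mid O_v,W_B)\le H(S_{Q_j,B}\mid W_{Q_1},W_B)\le a\eta .$$

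Han's inequality [17, Sec. 17.6] states that $H(S_{v,U}\mid O_v)$ is at most $\sigma/a$ times the average of $H(S_{v,B}\mid O_v)$ over the $a$-subsets $B$ of $U$. The sum in (7) is thus at most $(\sigma/a)(a\eta+\mu\lambda_a-\mu\lambda_0)$. The total coefficient of $\lambda_0$ in (7) is then nonpositive, so we may drop that term. Substituting in (6) proves the lemma. ∎

### C. The threshold

**Theorem 3.** *Let $r\ge3$, $m_j=\mu\ge2$ and $n_j\ge k$ for all $j$, and let $\tau\ge2+4/(\mu-1)$. Then $M_E=M_F$ if and only if $k\le\mu+\tau(\mu-1)/2$. When this condition fails,*
$$M_F-M_E\ge\frac{M_F-M_0}{rkd}>0 .$$

*Proof.* Sufficiency is Theorem 2(a). Suppose that the condition fails, so that $t\ge2$ in Proposition 2. Put $s=k-t\mu$. The minimality of $t$ gives $(s+\mu)\mu>\ell\ge(\mu+1)\mu$, and hence $s\ge2$. It also gives $\ell-s\mu<\mu^2$, so
$$\delta_t<\binom{r-t+1}2\mu^2\le\binom{r-1}2\mu^2 .$$
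Thus $M_F>M_0$.

Let $\varepsilon=M_F-M$. The slack of a first node is $\gamma-H(W_v)$, so $\eta\le\gamma-H(W_v)\le\varepsilon$.

Fix $u\in U$ and $v\in Q_2$, and repair $v$ within $Q$. For $l\ge3$, let $Z_l$ be the messages from $Q_l$. Put $Z=(Z_3,\dots,Z_r)$ and $O=(O_v,W_u)$.

Given $l\ge3$, choose $t$ racks that include $V_1$ and $V_2$ but not $V_l$. This is possible because $2\le t\le r-1$. Let $K$ consist of the nodes of $Q$ in these racks, the node $u$, and $s-1$ further nodes of $V_2$.

The profile of $K$ maximizes $\delta$. Since $s-1\ge1$, we may regard $v$ as a surplus node and place it last. Hence
$$H(W_v\mid W_{K\setminus\{v\}})\ge(r-t)\mu-\varepsilon .$$
The $r-t-1$ empty racks other than $V_l$ send at most $\mu$ each. It follows that
$$H\bigl(Z_l\mid O,(Z_{l'})_{l'\ne l}\bigr)\ge\mu-\varepsilon .$$

This holds for every $l\ge3$, so $H(Z\mid O)\ge(r-2)(\mu-\varepsilon)$. Also, $H(Z\mid W_v)\le\gamma-H(W_v)\le\varepsilon$. Therefore
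$$H(W_v\mid O)\ge H(Z\mid O)-H(Z\mid W_v)\ge(r-2)\mu-(r-1)\varepsilon,$$
that is, $\lambda_1\le(r-1)\varepsilon$.

Now apply Lemma 2 with $a=1$, and use $1+(r-1)\mu\le d$. We obtain $M_F-\varepsilon\le M_0+(r-1)\sigma d\,\varepsilon$, which implies the stated bound. ∎

## V. Three-rack model

For three racks, the bound of Lemma 2 can be met. If $\sigma\mu\le\ell$, then $M_E=M_F$ by Theorem 2(a). The next theorem covers the remaining case.

**Theorem 4.** *Let $r=3$, $m_j=\mu\ge2$ and $n_j\ge k$ for all $j$. Let $\tau\ge3$ and $\sigma\mu>\ell$, and put*
$$\kappa=\Bigl\lfloor\frac{(k-2\mu)^2}4\Bigr\rfloor,\qquad \varphi=\frac{\sigma\mu-\ell}{2\sigma\mu+\kappa}.$$
*Then $M_F=2\ell+\mu(k+\mu)$ and*
$$M_E=M_F-\kappa\varphi .$$
*This size is attained by a linear code.*

Here $t=2$ in Proposition 2. Hence $p=k-2\mu$ satisfies $0\le p<\mu$, and $\max\delta=\delta_2=\ell-p\mu$. This gives the stated value of $M_F$, and $M_F-M_0=\sigma\mu-\ell$. We must show that $N-M_E$ equals
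$$\Delta=\delta_2+\kappa\varphi=\mu^2-2\sigma\mu\varphi .$$
The proof occupies the next three subsections.

### A. Upper bound

There is nothing to prove if $\kappa=0$. Otherwise, let $a=\lfloor p/2\rfloor$ and $a'=\lceil p/2\rceil$, so that $aa'=\kappa\le\mu^2$. Order $k$ nodes as follows: $Q_1$, then $Q_2$, then $a$ more nodes of $V_1$, and then $a'$ more nodes of $V_2$.

The first $\mu$ slacks are at least $\eta$. The last $a'$ are at least $\lambda_a$, because conditioning reduces entropy. So $\varepsilon=M_F-M\ge\mu\eta+a'\lambda_a$, and therefore $\eta+\mu\lambda_a/a\le\mu\varepsilon/\kappa$.

Lemma 2 gives $\sigma\mu-\ell-\varepsilon\le2\sigma\mu\varepsilon/\kappa$. This is $\varepsilon\ge\kappa\varphi$.

### B. Construction

In the code of Section III, a rack learns nothing about the polynomial $F_{ij}$ that joins the other two racks. We now add terms that carry part of it.

Put $\rho=\sigma/\mu$, so that $1\le\rho<2$. From $\tau\ge3$ and $\sigma\le2\mu-1$ we get
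$$\varphi\le\frac12-\frac{3(\mu-1)}{4\sigma}\le\frac{\mu+1}{4(2\mu-1)}\le\frac14,\qquad \rho\varphi\le\frac{\mu+1}{4\mu}\le\frac38 .$$
Consequently,
$$(1+2\rho)\varphi\le1,\qquad 4\rho^2\varphi\le\tau. \tag{8}$$

Choose a multiple $h$ of $\mu!$ such that $\beta_e=h^2/\varphi$ and $b=\tau\beta_e/2$ are integers. Let $h'=\rho h$, $E=\mathbb F^h$ and $E'=\mathbb F^{h'}$. For each cyclic shift $(i,j,l)$ of $(1,2,3)$, reserve the following blocks of coordinates.

- In $F_{ij}$, a *carrier* block $E\otimes E$.
- In $F_{lj}(z,z')$, a *source* block $E'\otimes E$, whose component we call $A(z,z')$.
- In $F_{il}(z,z')$, a source block $E\otimes E'$, whose component we call $A'(z,z')$.
- In $L_l$, two blocks $E'\otimes E'$, with components $L'$ and $L''$. Put $G=L'+z'L''$.

Each pair of racks receives one carrier block and two source blocks. By (8), all the blocks can be taken disjoint. The polynomial $G$ has degree less than $\mu$ in each variable. A node $w\in V_l$ computes $G(a_w,\cdot)$ from its row and $G(\cdot,a_w)$ from its column.

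For $u\in V_i$, choose a linear map $T_u$ from the polynomials of degree less than $\mu$ with coefficients in $E'$ to $E$. It acts on the first variable and the first tensor factor. For $v\in V_j$, choose a map $T'_v$ of the same kind, acting on the second variable and the second factor. These two actions commute.

We modify (2) in two ways.

- In the carrier block, add $T_uA$ to $X_{u,j}$, and add $T'_vA'$ to $X_{v,i}$.
- In the block of $A'$, replace the term $C_{u,l}L_l$ of $X_{u,l}$ by $T_uG$. In the block of $A$, replace the term $C_{v,l}L_l$ of $X_{v,l}$ by $T'_vG$.

In these two source blocks, $u$ and $v$ now store, respectively,
$$\hat A'_u(z')=A'(a_u,z')+(T_uG)(z'),\qquad \hat A_v(z)=A(z,a_v)+(T'_vG)(z).$$
The amount of stored data is unchanged.

Outside the reserved blocks, (3) still holds. In the block of $A'$, for $w\in V_l$,
$$X_{w,i}(a_u)+T_uG(\cdot,a_w)=X_{u,l}(a_w)+C_{w,i}L_i(a_u),$$
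and the analogous identity holds in the block of $A$. In the carrier block,
$$X_{v,i}(a_u)+C_{u,j}L_j(a_v)+T_u\hat A_v=X_{u,j}(a_v)+C_{v,i}L_i(a_u)+T'_v\hat A'_u .$$
Indeed, both sides equal
$$F_{ij}(a_u,a_v)+C_{u,j}L_j(a_v)+C_{v,i}L_i(a_u)+(T_uA)(a_v)+(T'_vA')(a_u)+T_uT'_vG .$$

In each identity, each of the two nodes can compute one side, and a helper sends its own side. The newcomer recovers first its row and column, then all coordinates outside the carrier blocks, and finally the carrier blocks. At each stage, it already knows the terms that it must subtract. Repair is thus exact for all choices of the maps $C$, $T$ and $T'$.

### C. Reconstruction

By Lemma 1, it suffices to make the kernel of each $K$ have dimension at most $\Delta\beta_e$. Set all maps of the base nodes to zero, so that (4) holds on the kernel. If $s=0$, the dimension is $\delta(x)\beta_e\le\Delta\beta_e$. Assume now that $s\ge1$.

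Let rack $i$ be complete, and let $l\ne i$. Consider the cyclic shift that ends in $l$. Its maps $T_u$ (or $T'_u$) for the surplus nodes of $V_i$ have $s_ih$ output coordinates in total. If $y_l=0$, set these maps to zero.

Otherwise, put $\theta=\min(s_i,\rho y_l)$. On $P_l\otimes E'$, let $\theta h$ of the outputs read the first $\theta h/y_l$ components in $E'$, each of which has $y_l$ coordinates. Set the other outputs to zero. In the carrier block, also set $C$ to zero on the $\theta h^2$ coordinates that come from the used outputs. This choice has two effects on the kernel.

1. It forces $G$ to vanish in $\theta hh'/y_l$ of the coordinates of $E'\otimes E'$. If $y_l\ge2$, the map $R_l^0\to P_l\otimes E'\otimes E'$ given by $L'+z'L''$ is onto. Each vanishing coordinate then imposes $y_l$ functionals on $R_l^0$, and all of these are independent. If $y_l=1$, then $L_l=0$ already.
2. If $j$ is the third rack, it forces the source component of $F_{lj}$ to vanish in $\theta h^2/y_l$ coordinates. This removes $\theta h^2y_j$ dimensions from $F_{lj}$.

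In each $X_{u,l}$ of a surplus node, the coordinates other than the $hh'$ modified source coordinates and the used carrier coordinates are *free*. Each free coordinate applies an arbitrary functional to $R_l^0$. We choose these functionals of maximal rank, as in Proposition 3.

**Case 1: two racks $i,j$ are complete.** Let $y=y_l=D+s\ge2$. Then $s\le p$, and $\theta$ equals $s_i$ and $s_j$ for the two racks. All the $F$ polynomials vanish.

The two racks act on different factors of $E'\otimes E'$. They therefore force $G$ to vanish in $shh'/y-s_is_jh^2/y^2$ coordinates. There are also $s(\beta_e-hh')$ free functionals. Divided by $\beta_e$, the dimension of the kernel is at most
$$\Bigl(\tau\binom y2-sy+\varphi s_is_j\Bigr)^+=\bigl(\delta(x)+\varphi s_is_j\bigr)^+\le\delta_2+\varphi\kappa=\Delta .$$

**Case 2: exactly one rack is complete.** Call it rack 1, and label the other two so that $1\le y_2\le y_3$. Then $s=y_2+y_3-D$. Put $\theta_j=\min(s,\rho y_j)$.

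For $\{j,l\}=\{2,3\}$, there are $s(\beta_e-hh')-\theta_lh^2$ free functionals on $R_j^0$. If $y_j\ge2$, effect 1 gives $\theta_jhh'$ more. Effect 2 acts on two disjoint blocks of $F_{23}$. Divided by $\beta_e$, the dimension of the kernel is thus at most $f+e_2^++e_3^+$, where
$$f=y_2y_3-\varphi(\theta_3y_2+\theta_2y_3),$$
$$e_j=\tau\binom{y_j}2-sy_j+\varphi\theta_ly_j+\rho\varphi(s-\theta_j)y_j .$$

Since $(2-\rho)y_3=Dy_3/\mu\le D$, we have $s\le\rho y_3$, so $\theta_3=s$. Define
$$g(y)=\tau\binom y2-(y-D)y=y\bigl[(\tau/2-1)(y-1)+D-1\bigr].$$
This function is nondecreasing on $[1,\mu]$, and $g(\mu)=\delta_2$. We bound the four possible values of $f+e_2^++e_3^+$.

*The value $f+e_3$.* It equals $g(y_3)-\varphi sy_2\le\delta_2$.

*The value $f+e_2$.* It equals $g(y_2)-\varphi\theta_2y_3+\rho\varphi y_2(s-\theta_2)$. This is at most $g(y_2)$ if $\theta_2=s$. If $\theta_2=\rho y_2$, it equals $g(y_2)+\varphi\theta_2(s-\theta_2-y_3)$, which is at most $g(y_2)$ because $s\le y_2+y_3$.

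*The value $f+e_2+e_3$.* It equals $\delta(x)+\rho\varphi y_2(s-\theta_2)$, which is at most $\delta_2$ if $\theta_2=s$. Suppose that $\theta_2=\rho y_2$. From $\ell<\sigma\mu$ we get $\tau(y_2-1)/2\le\sigma(y_2-1)/(\mu-1)\le\theta_2$. Hence
$$\delta(x)=g(y_3)+y_2\bigl(\tau(y_2-1)/2-s\bigr)\le g(y_3)-y_2(s-\theta_2).$$
Since $\rho\varphi\le1$, the value is at most $g(y_3)\le\delta_2$.

*The value $f$.* Regard $y_2\le y_3\le\mu$ as real variables, with $s=y_2+y_3-D$. By (8), the slope of $f$ in $y_2$ is at least
$$y_3-\varphi(s+y_2+\rho y_3)\ge y_3\bigl(1-(1+2\rho)\varphi\bigr)\ge0 .$$
On the diagonal $y_2=y_3=y$ we have $f=y^2-2\varphi sy$, whose slope is at least $2y(1-(\rho+2)\varphi)\ge0$. So $f$ is at most its value at $y_2=y_3=\mu$, which is $\mu^2-2\sigma\mu\varphi=\Delta$.

All four values are at most $\Delta$, and Theorem 4 follows. ∎

## VI. Analysis

The natural extension of the code in [6] to $d<n-1$ superposes product-matrix codes [4]. It uses one code on all the nodes, with download $\beta_e$, and one code in each rack, with download $\beta_c-\beta_e$. By (1), a set with profile $x$ then recovers $N-\delta(x)-\binom{s+1}2$ units. The surplus nodes therefore cost this code exactly $\binom{s+1}2$. In Example 1, it stores $7$ symbols instead of $8$.

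The following table compares the file sizes for three racks with $d_c^j=2$, $k=d=8$ and $n_j\ge8$.

| $\tau$ | Superposition | Proposition 3 | $M_E$ | $M_F$ |
|---|---|---|---|---|
| 3 | 42 | 45 | $51-6/31$ | 51 |
| 4 | 45 | 54 | $57-3/31$ | 57 |
| 5 | 48 | 63 | 63 | 63 |

For a fixed file and a fixed $\tau$, the repair cost is inversely proportional to these numbers. In this example, the unavoidable loss of exact repair is small, while the loss of superposition is considerable. The threshold of Theorem 3 is reached at $\tau=5$.

## VII. Conclusions

At minimum bandwidth, exact repair matches the mincut for two racks. For three or more racks with at least $k$ nodes each and equal helper numbers, it need not. We found the threshold for $\tau\ge2+4/d_c$, and the optimal file size for three such racks and $\tau\ge3$.

Outside the cases of Theorem 2, the value of $M_E$ remains open for four or more racks, and for three racks that are small, have unequal helper numbers, or have $1<\tau<3$. We have not treated unequal helper numbers under a common storage limit. Our codes rely on generic choices over a large field, and explicit versions over small fields would also be of interest.
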